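# The Regularization Effect of Iterate Averaging Is Monotonicity

Claude

*Autonomous unpublished manuscript*

## Abstract

For least squares, a weighted average of gradient descent iterates minimizes the loss plus a penalty. Wu, Braverman and Yang (2020) conjectured that averaging has a specific regularization effect for every loss and optimizer. We determine this effect for convex losses, by describing all the ways in which the averaged model can respond to its labels. If the weights do not increase with time, the response is a monotone map. Up to scale and arbitrarily small error, every monotone map occurs, already in logistic regression. For any other weights, including early stopping and tail averaging, every map occurs in the same sense. With Nesterov's momentum, every map occurs whatever the weights. Consequently no penalty explains averaging in general, even approximately, and even if it may depend on all the features and all but two of the labels. On a given logistic regression design, an exact penalty for three or more steps exists if and only if any two feature vectors are parallel or orthogonal.

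## 1. Introduction

A standard way to understand a training algorithm is to find a penalty that it implicitly adds to the loss. For least squares this works. Early-stopped gradient descent (GD) solves a generalized ridge problem, with a penalty that depends on the features but not on the labels (Ali et al., 2019; Sonthalia et al., 2024). Geometric averaging gives ordinary ridge regression (Neu & Rosasco, 2018). Wu, Braverman and Yang (2020) extended this identity to varying learning rates, preconditioning and Nesterov's acceleration. They conjectured that, for arbitrary losses and optimizers, every averaging scheme has its own regularization effect.

Later positive results treat special models or compare objective values and risks (Berthier, 2025; Paik et al., 2025). One can also fit a penalty to a single training run (Qian & Qian, 2019; Rudoler et al., 2026), but it then depends on the labels. The closest negative results are those of Dauber et al. (2020). For specially built convex objectives, they rule out distribution-independent regularizers, and a large class of distribution-dependent ones, as explanations of stochastic GD. Vardi & Shamir (2021) rule out data-independent regularizers for a ReLU neuron, and Attia & Koren (2021) show that acceleration can be exponentially unstable. These results do not say what structure remains.

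*Beyond quadratic losses, what does an averaged model have in common with a regularized one?*

Our answer has four parts.

1. For every smooth convex loss, GD averaged with nonincreasing weights responds monotonically to its labels. Its geometric average is exactly the Tikhonov-regularized solution of a monotone equation (Theorem 1).

2. We prove a converse. Any family of curves that satisfies the two-point stability inequality for convex losses can be approximated by GD paths of logistic regression (Theorem 2). This classifies all averaging schemes (Theorem 3) and refutes the penalty form of the conjecture by a constant relative margin (Corollary 1).

3. With Nesterov's momentum no restriction survives, even for strongly convex objectives (Theorem 4).

4. We find all logistic regression designs on which an exact penalty exists (Theorem 5).

Up to scaling and limits, the picture is as follows.

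| Method | Possible responses to the labels |
|---|---|
| Loss plus a penalty | cyclically monotone maps |
| GD, nonincreasing weights | monotone maps |
| GD, any other weights | all maps |
| Nesterov's method, any weights | all maps |

The main proof treats the runs on different labels as particles. A steep logistic loss acts on them as a wall, and we show that moving walls can carry out any contraction of a finite point set. We borrow several ideas. Slow rotation by repeated projections is classical (see Kopecká & Paszkiewicz, 2017), as is interpolation between point sets in a higher dimension (Alexander, 1985). Extra coordinates that let a fixed convex function act differently at different times appear in lower bounds such as Amir et al. (2021). Theorem 1 starts from the nonexpansiveness used by Hardt et al. (2016). Reehorst & Schniter (2019) used an asymmetric Jacobian to rule out a penalty for denoisers.

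## 2. Preliminaries

Let $\phi(z)=\log(1+e^z)$. Logistic regression with features $x_i\in\mathbb R^d$ and labels $y_i\in[0,1]$ has the loss
$$L_y(w)=\sum_{i=1}^n\big(\phi(x_i^\top w)-y_i\,x_i^\top w\big).\tag{$\mathcal P_1$}$$
Dividing the loss by $n$ and multiplying the features by $\sqrt n$ would leave all logits along a GD path unchanged. As in every canonical generalized linear model, the labels enter only through a linear term. All norms are Euclidean, and all algorithms start at zero.

**Regularization effect.** An estimator $\hat w(y)$ is *penalized* if there is one function $R:\mathbb R^d\to(-\infty,\infty]$, not identically $\infty$, such that $\hat w(y)$ solves
$$\min_w\ L_y(w)+R(w)\tag{$\mathcal P_2$}$$
for every label vector under consideration. The penalty need not be convex. It may depend on the features, the algorithm and any labels held fixed. If it could depend on all the labels, every estimator would qualify.

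**Iterate averaging.** A discrete scheme is a probability vector $(p_k)$ with finite mean, and $\tilde w=\sum_kp_kw_k$. For learning rate $\eta$, the geometric scheme of Wu et al. is $p_k=\lambda\eta(1+\lambda\eta)^{-k-1}$.

A continuous scheme is a probability measure $\nu$ on $[0,\infty)$ with mean $\tau\in(0,\infty)$. We write $P(t)=\nu([0,t])$ and $\tilde w=\int w_t\,d\nu(t)$. Nonincreasing weights correspond to concave $P$. The geometric scheme becomes $P(t)=1-e^{-\lambda t}$, with $\tau=1/\lambda$.

**Gradient descent and Nesterov's method.** GD is $w_{k+1}=w_k-\eta\nabla L_y(w_k)$. Nesterov's method (NGD) is run on $L_y+\frac\alpha2\|\cdot\|^2$, for a fixed $\alpha>0$, with momentum $(1-\sqrt{\eta\alpha})/(1+\sqrt{\eta\alpha})$. At times $k\eta$ and $k\sqrt\eta$ respectively, their limits as $\eta\to0$ are
$$\dot w=-\nabla L_y(w),\tag{GF}$$
$$\ddot w+2\sqrt\alpha\,\dot w+\alpha w=-\nabla L_y(w),\qquad \dot w_0=0.\tag{NF}$$
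For a fixed dataset this convergence is uniform on bounded intervals, and GD paths grow at most linearly in time. Hence each approximation constructed below for a flow also holds for the discrete method, with discretized weights, for all small enough $\eta$.

**Responses.** Call the first $m$ examples *probes*. Their features are $e_1,\dots,e_m$, and their label vector $y$ ranges over a finite set $Y\subset[0,1]^m$ of size $N$, such as $\{0,1\}^m$. The other examples form the *background* and have fixed binary labels. The *response* $z(y)$ is the vector of probe logits, that is, the first $m$ coordinates of $\tilde w(y)$.

For $y,y'\in Y$ write $\Delta y=y-y'$ and $\Delta F=F(y)-F(y')$. Statements involving $\Delta$ are meant for all pairs. Vectors are padded with zeros when needed.

A map $F:Y\to\mathbb R^m$ is *attainable*, for a given flow and scheme, if for every $\epsilon>0$ some background in some dimension gives $\|\Delta z-\Delta F\|\le\epsilon$. Thus we ignore shifts that do not depend on the labels.

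The map $F$ is *monotone* if $\langle\Delta F,\Delta y\rangle\ge0$, and *$\mu$-cocoercive* if $\langle\Delta F,\Delta y\rangle\ge\mu\|\Delta F\|^2$. It is *cyclically monotone* if every cycle $y^1,\dots,y^{k+1}=y^1$ satisfies
$$\sum_{i=1}^k\langle F(y^i),\,y^{i+1}-y^i\rangle\le0.\tag{1}$$
A penalized estimator has a cyclically monotone response $\hat z$. Indeed, the optimal value $V$ of $(\mathcal P_2)$ obeys $V(y')\le V(y)-\langle\hat z(y),y'-y\rangle$, and summing around a cycle gives (1). Conversely, a cyclically monotone map is a selection of subgradients of a convex function $\Phi$ (Rockafellar, 1966), and so arises from the penalty $\Phi^*-L_0$ with an empty background.

## 3. The regularization that iterate averaging can induce

### 3.1. The effect of an averaged GD path for convex losses

We begin with the part of the conjecture that is true. The vector $g$ below plays the role of $\sum_iy_ix_i$.

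**Theorem 1 (Averaging gives monotone regularization).** *Let $L$ be convex and $\beta$-smooth. Run GD on $L(w)-\langle g,w\rangle$ with $0<\eta\le2/\beta$.*

1. *If $p_1\ge p_2\ge\cdots$, then $g\mapsto\tilde w(g)$ is monotone on $\mathbb R^d$.*
2. *For the geometric scheme, this map is $\lambda/2$-cocoercive. There is a maximal monotone operator $M$, independent of $g$, such that $\tilde w(g)$ is the unique solution of*
$$g\in M(w)+\tfrac\lambda2w.$$

The proof is in Section C.1. The $\ell_2$-regularized solution satisfies an equation of the same form, $g=\nabla L(w)+\lambda w$. The question is whether $M$ must be a gradient, or have any further structure.

### 3.2. The possible GD paths

Call a family of curves $\xi_t(y)\in\mathbb R^{m'}$, with $m'\ge m$, *admissible* if $\xi_0=0$, each curve is right-continuous and Lipschitz apart from finitely many jumps, and
$$\tfrac12\|\Delta\xi_t\|^2-\tfrac12\|\Delta\xi_s\|^2\le\int_s^t\langle\Delta\xi_r,\Delta y\rangle\,dr\qquad(0\le s\le t).\tag{2}$$
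This is the usual stability inequality for convex losses. Our main theorem says that it is the only constraint.

**Theorem 2 (Logistic regression realizes every admissible family).**

1. *For every background, the paths of (GF) are admissible.*
2. *For every admissible family $\xi$, scheme $\nu$ and $\epsilon>0$, there is a background whose (GF) paths satisfy*
$$\int\|\Delta w_t-\Delta\xi_t\|\,d\nu(t)\le\epsilon.$$

The proof is in Section C.2. For every scheme, the attainable maps are therefore exactly the limits, modulo constants, of the first $m$ coordinates of $\int\xi_t\,d\nu$.

### 3.3. The effect of an arbitrary averaging scheme

**Theorem 3 (Classification of averaging schemes).** *Consider (GF) and a scheme $\nu$ with mean $\tau$.*

1. *Every $1/\tau$-cocoercive map is attainable. Every attainable map is $\tau$-Lipschitz.*
2. *If $P$ is concave, every attainable map is monotone. For the geometric scheme, every attainable map is $\lambda/2$-cocoercive.*
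3. *If $P$ is not concave, there is $c>0$, depending only on $\nu$, such that every $c$-Lipschitz map is attainable. For the last iterate at time $T$, the attainable maps are exactly the $T$-Lipschitz maps.*

The proof is in Section C.3. On a finite set, a small multiple of any strictly monotone map is $1/\tau$-cocoercive. This gives the two GD rows of the table. For geometric averaging,
$$\{\lambda\text{-cocoercive maps}\}\subseteq\{\text{attainable maps}\}\subseteq\{\lambda/2\text{-cocoercive maps}\},$$
and Section C.3 shows that neither constant can be improved in general.

**Corollary 1 (No penalty comes close).** *For every scheme with mean $\tau$ there is a logistic regression problem with two probes for which the averaged (GF) path has the following properties. Flipping one probe label moves $\tilde w$ by at most $\tau$. Yet every penalized estimator $\hat w$ satisfies*
$$\max_{y\in\{0,1\}^2}\|\tilde w(y)-\hat w(y)\|>\tau/10.$$

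The proof is in Section C.4. Here the penalty may depend on the entire dataset except for two bits.

**Remark.** Let $\Omega$ be the rotation of the plane by $90^\circ$. The solutions of $\dot\xi=y+(2\pi/T)\Omega\xi$ are admissible and vanish at time $T$. Integrating the equation shows that their uniform average over $[0,T]$ is $(T/2\pi)\Omega y$. So under plain Polyak averaging a pure rotation is attainable: each label moves only the logit of the other example.

### 3.4. The effect of an averaged NGD path

On quadratic losses, Wu et al. obtain the same regularizer from NGD as from GD. On general convex losses the two methods differ completely.

**Theorem 4 (Averaged NGD has no universal effect).** *Consider (NF) with any $\alpha>0$ and any scheme of bounded support. Every map $F:Y\to\mathbb R^m$ is attainable.*

The proof is in Section C.5. No rescaling is needed, so averaging restores neither monotonicity nor any loss-independent Lipschitz bound.

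### 3.5. The effect of an averaged GD path on a given dataset

So far we have chosen the background. An exact penalty also fails to exist on ordinary datasets.

**Theorem 5 (When an exact penalty exists).** *Fix nonzero features $x_1,\dots,x_n$, and let $\beta$ be the smoothness constant of $(\mathcal P_1)$. Run $K\ge3$ steps of GD with $0<\eta\le1/\beta$, and average with any weights such that $p_K>0$. Then $\tilde w$ is penalized on $y\in[0,1]^n$ if and only if any two features are parallel or orthogonal.*

The proof is in Section C.6, which also shows that a penalty always exists for $K\le2$.

## 4. Discussion

**Schemes used in practice.** Uniform and geometric averages taken from the start of training have concave $P$. Tail averages, exponential moving averages that favor recent iterates, and averages that discard a burn-in period do not. For least squares all these schemes are penalized, so the distinction cannot be seen there.

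**The strongly convex case.** Wu et al. state an entrywise bound on the geometric average for $\alpha$-strongly convex, $\beta$-smooth losses. It uses the ridge solutions with parameters $\lambda\pm(\beta-\alpha)$ and requires $\lambda>\beta-\alpha$. We do not use it, and it needs further hypotheses when $d\ge2$. Take the quadratic with Hessian $\left(\begin{smallmatrix}2&1\\1&2\end{smallmatrix}\right)$ and minimizer $(1,\epsilon)$, and let $\lambda=2+\epsilon$. As $\epsilon\to0$, the second coordinate of the average tends to $2/15$, while the stated upper bound tends to $0$.

**Limitations.** Our backgrounds are large and badly conditioned, and we do not bound their size. Theorem 5 covers every design but gives no uniform margin. We treat full gradients only. Finally, the results concern the estimator itself. They leave room for averaging and explicit regularization to have comparable risk.

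## 5. Conclusions

For convex losses, GD averaged with nonincreasing weights shares monotonicity with penalized estimators. Up to scaling and limits, its response satisfies no other general constraint. Other weights, or Nesterov's momentum, lose monotonicity as well. The regularization effect conjectured by Wu, Braverman and Yang thus exists for geometrically averaged GD as a monotone operator, but in general not as a penalty.

# Supplementary Materials

## A. Continuous analysis

We first allow examples to be switched on and off, and then remove this freedom.

On $\mathbb R^D$ the probe loss is $L_y^{\rm pr}(u)=\sum_{i\le m}(\phi(u_i)-y_iu_i)$. Its gradient has norm at most $\sqrt m$. A *schedule* is a finite list of vectors $a_r$, numbers $b_r$ and time intervals $I_r$. The *scheduled flow* is (GF) or (NF) with the time-dependent loss
$$L_y^{\rm pr}(u)+\sum_r\mathbf 1_{I_r}(t)\,\phi(a_r^\top u-b_r).$$
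We call its $N$ solutions $u_t(y)$ *particles*. The same schedule acts on all of them.

**Lemma 1 (A dataset can follow a schedule).** *Fix either flow, a schedule, $T$ and $\epsilon>0$. There is a background whose paths $w_t=(\bar u_t,s_t)\in\mathbb R^D\times\mathbb R^q$ satisfy $\|\bar u_t(y)-u_t(y)\|\le\epsilon$ and $\|\Delta s_t\|\le\epsilon$ for all $t\le T$.*

*Proof.* For $\omega>0$, let $\sigma_\omega(t)$ be the path of the flow on the scalar loss $\omega^2s^2/2-s$. Then
$$\dot\sigma_\omega=e^{-\omega^2t}\ \text{ for (GF)},\qquad \dot\sigma_\omega=e^{-\sqrt\alpha t}\,\frac{\sin\omega t}{\omega}\ \text{ for (NF)}.$$
In both cases these derivatives span a dense subspace of $L^2[0,T]$. So the span of the $\sigma_\omega$ is uniformly dense in the continuous functions vanishing at $0$. We make three successive approximations.

*Step 1: moving offsets.* Choose functions $b_r(t)$ in this span that converge almost everywhere to $b_r$ on $I_r$ and to $+\infty$ off $I_r$. Replace the $r$-th scheduled term by $\phi(a_r^\top u-b_r(t))$. The gradients of these terms are uniformly bounded and uniformly Lipschitz in $u$. Along the scheduled paths they converge for almost every $t$. By dominated convergence and Gronwall's inequality, the paths converge uniformly. Fix a good enough choice, and write it as $b_r(t)=h_r^\top\sigma(t)$ with $\sigma=(\sigma_{\omega_1},\dots,\sigma_{\omega_q})$.

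*Step 2: a clock.* Consider the time-independent loss
$$L_y^{\rm pr}(u)+\sum_r\phi\big(a_r^\top u-h_r^\top s/\Lambda\big)+\sum_{j\le q}\big(\omega_j^2s_j^2/2-\Lambda s_j\big).$$
Each term of the first sum is the loss of one example with label $0$. The gradient of that sum in $s$ is $O(1/\Lambda)$ everywhere. Hence $s_t(y)=\Lambda\sigma(t)+O(1/\Lambda)$ on $[0,T]$, for every $y$. As $\Lambda\to\infty$, we get $\Delta s_t\to0$, and the $u$-components converge to the paths of Step 1. Fix a large $\Lambda$.

*Step 3: removing the quadratics.* Replace the $j$-th quadratic by examples whose feature is $\delta$ times the coordinate vector of $s_j$. Use $n_0=\lfloor2\omega_j^2/\delta^2\rfloor$ examples with label $0$ and $n_1=n_0+\lfloor2\Lambda/\delta\rfloor$ with label $1$. The derivative of their total loss is
$$\delta(n_0+n_1)\big(\phi'(\delta s_j)-\tfrac12\big)-\tfrac\delta2(n_1-n_0).$$
As $\delta\to0$, this tends locally uniformly to $\omega_j^2s_j-\Lambda$. The paths therefore converge uniformly on $[0,T]$. ∎

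A *pulse* switches on the single term $\phi(\kappa(a^\top u-b))$, with $\|a\|=1$, for a time $J/\kappa$, where $J>0$.

**Lemma 2 (Pulses).** *As $\kappa\to\infty$, a pulse acts on a particle at $u$ as follows.*

1. *Under (GF), if $a^\top u-b<J$, it projects the particle onto the half-space $\{v:a^\top v\le b\}$.*
2. *Under (NF), it leaves the position unchanged. It adds $-Ja$ to the velocity if $a^\top u>b$, and leaves the velocity unchanged if $a^\top u<b$.*

*The convergence is locally uniform in the initial state, under the stated strict inequalities.*

*Proof.* For (GF), first omit the probe loss. Then $\zeta=\kappa(a^\top u-b)$ satisfies $\dot\zeta=-\kappa^2\phi'(\zeta)$, so $\zeta-e^{-\zeta}$ decreases at rate $\kappa^2$. If initially $\zeta=\kappa\rho$, its final value satisfies
$$\zeta-e^{-\zeta}=\kappa\rho-e^{-\kappa\rho}-\kappa J.$$
Since $\rho<J$, for large $\kappa$ this gives
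$$-\log(e^{-\kappa\rho}+\kappa J)\le\zeta\le\min(\kappa\rho,0).$$
Thus $\zeta/\kappa\to\min(\rho,0)$, which is the projection. This flow is nonexpansive, so restoring the probe loss changes the endpoint by at most $\sqrt m\,J/\kappa$.

For (NF), the pulse delivers an impulse of at most $J$. The velocity stays bounded and the position changes by $O(1/\kappa)$. So $\phi'(\kappa(a^\top u-b))$ tends to $1$ or to $0$ uniformly during the pulse. The other forces contribute $O(1/\kappa)$. ∎

## B. Technical lemmas

**Lemma 3 (Half-space projections generate all contractions).** *Let $p_1,\dots,p_N$ and $q_1,\dots,q_N$ lie in $\mathbb R^D$, with $D\ge2N$. Suppose $\|q_i-q_j\|\le\|p_i-p_j\|$ for all $i,j$. For every $\epsilon>0$, some finite composition of projections onto half-spaces takes each $p_i$ to within $\epsilon$ of $q_i$.*

*Proof.* Write $p\rightsquigarrow q$ for the conclusion. Projections are nonexpansive, so this relation is transitive and is closed under limits in both arguments.

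*Step 1: folds.* Let $E$ be a hyperplane containing the points, with unit normal $n$. Let $A$ be a hyperplane within $E$, with unit normal $a\perp n$. Write $p_i=o_i+t_ia$ with $o_i\in A$. Fix $o\in A$ and put
$$a_\theta=a\cos\theta+n\sin\theta,\qquad H_\theta=\{v:\langle v-o,\ n\cos\theta-a\sin\theta\rangle\ge0\}.$$
For $\theta\in[0,\pi]$ and $k\ge3$, project successively onto $H_{\theta/k},H_{2\theta/k},\dots,H_\theta$. Points with $t_i\le0$ lie in all these half-spaces and do not move. A point with $t_i>0$ ends at $o_i+t_i\cos^k(\theta/k)\,a_\theta$.

Letting $k\to\infty$ folds the positive side of $E$ rigidly about $A$. If $t_it_j<0$, the fold lowers $\|p_i-p_j\|^2$ by $2|t_it_j|(1-\cos\theta)$. It preserves all other distances.

*Step 2: congruences.* Projection onto a hyperplane is a composition of two half-space projections. If we use the boundaries of the half-spaces in Step 1, every point goes to $o_i+t_ia_\theta$ in the limit. For $\theta=\pi$ this is the reflection of $E$ in $A$, and reflections generate all isometries of $E$. Since $D\ge2N$, any two configurations lie in a common hyperplane. Hence $p\rightsquigarrow q$ whenever they are congruent.

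*Step 3: simplices.* Suppose both configurations are affinely independent. The vectors of squared distances of such configurations form an open convex set $\mathcal D\subset\mathbb R^{N(N-1)/2}$, because they correspond linearly to positive definite Gram matrices.

Fix $i\ne j$. Let $\ell$ be the affine function that equals $1$ at $p_i$, equals $-1$ at $p_j$, vanishes at the other points, and is constant in directions normal to their affine hull. Fold about its zero set. This lowers the single squared distance $\|p_i-p_j\|^2$, by any chosen amount up to $4/\|\nabla\ell\|^2$. That bound is a positive continuous function on $\mathcal D$.

The segment joining the squared-distance vectors of $p$ and $q$ has a compact neighborhood in $\mathcal D$. Every coordinate is nonincreasing along the segment. Cut it into short enough pieces, and traverse each piece by lowering one coordinate at a time. Finitely many folds thus reach a configuration congruent to $q$, and Step 2 applies.

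*Step 4: the general case.* Add $\delta\iota_i$ to $p_i$, where the $\iota_i$ are orthonormal and normal to the affine hull of $p$. Perturb $q$ in the same way. Both configurations become affinely independent, and all squared distances grow by $2\delta^2$. Apply Step 3 and let $\delta\to0$. ∎

For momentum we need a different move. A *jump* takes one point of a configuration from $v$ to $v'$. It is allowed when every other point $v''$ lies strictly between them along the direction of travel:
$$0<\langle v'-v,\ v''-v\rangle<\|v'-v\|^2.\tag{3}$$

**Lemma 4 (Jumps generate all rearrangements).** *For $D\ge2$, any two ordered configurations of $N$ distinct points in $\mathbb R^D$ are connected by finitely many jumps.*

*Proof.* Condition (3) is symmetric in $v$ and $v'$, so being connected by jumps is an equivalence relation.

Given $p$, choose a unit vector $a$ and an ordering with $a^\top p_1<\dots<a^\top p_N$. For $k=1,\dots,N$ in turn, move $p_k$ to $kHa$, where $H$ is large. In the $k$-th move, the right side of (3) is $k^2H^2+O(H)$. The middle term is $jkH^2+O(H)$ for a point $j<k$, and $kH\,a^\top(p_j-p_k)+O(1)$ for a point $j>k$. So all these moves are jumps.

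The inequalities are strict, so every configuration near $p$ can jump to the same final configuration. The equivalence classes are therefore open. The configuration space is the complement of finitely many subspaces of codimension $D\ge2$, so it is connected. Hence there is only one class. ∎

## C. Missing proofs in main text

### C.1. Proof of Theorem 1

Let $\Delta_k=w_k(g)-w_k(g')$ and $\Delta g=g-g'$. The map $w\mapsto w-\eta\nabla L(w)$ is nonexpansive. Hence the iterates grow at most linearly, the averages exist, and $\|\Delta_k-\eta\Delta g\|\le\|\Delta_{k-1}\|$. Squaring gives
$$2\eta\langle\Delta_k,\Delta g\rangle\ge\|\Delta_k\|^2-\|\Delta_{k-1}\|^2.$$
Multiply by $p_k$ and sum by parts. Since $\Delta_0=0$ and the final boundary term is nonnegative,
$$2\eta\langle\Delta\tilde w,\Delta g\rangle\ge\sum_{k\ge1}(p_k-p_{k+1})\|\Delta_k\|^2\ge0.$$
This proves the first claim.

For geometric weights let $\rho=1/(1+\lambda\eta)$. Then $p_k-p_{k+1}=\lambda\eta\rho\,p_k$ and $\sum_{k\ge1}p_k=\rho$. By Cauchy–Schwarz, $\|\Delta\tilde w\|^2\le\rho\sum_kp_k\|\Delta_k\|^2$. Therefore $\langle\Delta\tilde w,\Delta g\rangle\ge\frac\lambda2\|\Delta\tilde w\|^2$.

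Define $M(w)=\{g-\frac\lambda2w:\tilde w(g)=w\}$. The last inequality says that $M$ is monotone. Also $M+\frac\lambda2I$ is onto, which for a monotone operator is equivalent to maximality (Minty, 1962). By construction, $g\in M(w)+\frac\lambda2w$ holds exactly when $w=\tilde w(g)$. ∎

### C.2. Proof of Theorem 2

**Necessity.** We have $L_y(w)=L_0(w)-\langle y,w\rangle$ with $L_0$ convex. Hence $\frac{d}{dt}\frac12\|\Delta w_t\|^2\le\langle\Delta w_t,\Delta y\rangle$. The paths are Lipschitz because logistic gradients are bounded. The same argument applies to scheduled (GF) paths.

Every admissible family also satisfies
$$\|\Delta\xi_t\|\le t\|\Delta y\|.\tag{4}$$
To see this, put $v(t)=\|\Delta y\|\int_0^t\|\Delta\xi_r\|\,dr$. By (2), $\|\Delta\xi_t\|\le\sqrt{2v}$. So $\dot v\le\|\Delta y\|\sqrt{2v}$, which gives $\sqrt{2v}\le t\|\Delta y\|$.

**Discretization.** By (4) and $\tau<\infty$, times beyond a large $T$ contribute arbitrarily little to the integral, for every background. By Lemma 1, it suffices to approximate $\Delta\xi$ on $[0,T]$ by a scheduled flow.

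Take a grid $0=t_0<\dots<t_K=T$ that contains the jump times in $[0,T]$, with steps $h_k=t_{k+1}-t_k\le h$. Constants below do not depend on $h$. The curves are Lipschitz on $[t_k,t_{k+1})$, so (2) gives
$$\|\Delta\xi_{t_{k+1}}\|^2\le\|\Delta\xi_{t_k}+h_k\Delta y\|^2+2Ch_k^2.\tag{5}$$

We absorb the last term with a small shrinking simplex. Let $D=m'+2N$, and choose orthonormal vectors $\iota_y$ in the last $2N$ coordinates. Put $r_k^2=C\sum_{j\ge k}h_j^2\le CTh$ and $\mathbf e=e_1+\dots+e_m$. Define
$$q_0(y)=r_0\iota_y,\qquad q_k(y)=\xi_{t_k}(y)+r_k\iota_y-\mathbf e/h\quad(k\ge1).$$
The simplex adds $2r_k^2$ to each squared distance. Hence (5) becomes
$$\|\Delta q_{k+1}\|\le\|\Delta q_k+h_k\Delta y\|.$$
By Lemma 3, finitely many half-space projections take the points $q_k(y)+h_ky$ arbitrarily close to the points $q_{k+1}(y)$.

**The schedule.** On $[t_k,t_{k+1}]$, let the particles follow the probe loss alone, except in a short window $(t_{k+1}-\delta_k,t_{k+1})$. In that window, perform the projections by pulses, using Lemma 2 with $J$ large enough. By taking steep pulses, we can make both $\delta_k$ and the error of this operation as small as we wish.

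Consider a particle started exactly at $q_k(y)$. Before the window its velocity is $y-(\phi'(u_i))_{i\le m}$. For $k\ge1$ this is $y+O(e^{-1/h})$, because of the shift by $-\mathbf e/h$. For $k=0$ it is $y+O(1)$. So we can arrange that the particle ends within $O(hh_k)$ of $q_{k+1}(y)$ for $k\ge1$, and within $O(h)$ for $k=0$.

For each $y$ the scheduled flow is nonexpansive in its initial state, so these errors add. The initial error is $r_0=O(\sqrt h)$. Therefore $u_{t_k}(y)=q_k(y)+O(\sqrt h)$ for all $k$, and
$$\|\Delta u_t-\Delta\xi_t\|=O(\sqrt h)$$
at all $t\le T$ outside the windows.

Inside the windows, (4) bounds this quantity by $2T\sqrt m$. Each window is an open interval that decreases to the empty set as $\delta_k\to0$. Its $\nu$-measure therefore tends to zero, even if $\nu$ has atoms. Choose $h$ small, and then the $\delta_k$ small. ∎

### C.3. Proof of Theorem 3

**First claim.** If $F$ is $1/\tau$-cocoercive, then $\xi_t=tF(y)/\tau$ satisfies (2) and has average $F$. Theorem 2 shows that $F$ is attainable. The Lipschitz bound follows by integrating (4).

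**Second claim.** If $P$ is concave, then $\nu$ has a nonincreasing density on $(0,\infty)$. Write this density as $\pi((t,\infty))$ for a measure $\pi$. By Fubini's theorem and (2),
$$\langle\Delta z,\Delta y\rangle=\int\!\!\int_0^s\langle\Delta w_t,\Delta y\rangle\,dt\,d\pi(s)\ge\frac12\int\|\Delta w_s\|^2\,d\pi(s)\ge0.$$
For the geometric scheme $\pi=\lambda\nu$, and Jensen's inequality gives the lower bound $\frac\lambda2\|\Delta z\|^2$. Both inequalities pass to limits.

**Third claim.** Suppose $P$ is not concave. Then some smooth $\psi\ge0$ with compact support in $(0,\infty)$ has
$$\int\psi'\,d\nu=-c_0<0.$$
Otherwise $P''\le0$ as a distribution, and the right-continuous function $P$ would be concave. Scale $\psi$ so that $|\psi''|\le1$.

By Taylor's theorem, a nonnegative function $f$ on $\mathbb R$ with $|f''|\le B$ satisfies $f'^2\le2Bf$, and so $\sqrt f$ is Lipschitz. Applying this twice shows that $\chi=2\psi-\psi'^2$ is nonnegative and that $\sqrt\chi$ is Lipschitz. Set
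$$\xi^-_t(y)=\big(\psi'(t)\,y,\ \sqrt{\chi(t)}\,y\big)\in\mathbb R^{2m}.$$
Then $\frac12\|\Delta\xi_t^-\|^2=\psi(t)\|\Delta y\|^2$, so (2) holds with equality. The first $m$ coordinates average to $-c_0y$.

Let $F$ be $1$-Lipschitz. Then $y\mapsto(y+F(y))/2$ is $1$-cocoercive, so $\xi_t^+=t(y+F(y))/2$ is admissible. For $\theta\in(0,1)$ put
$$\xi=\Big(\theta\xi^++(1-\theta)\xi^-,\ \sqrt{\theta(1-\theta)}\,(\xi^+-\xi^-)\Big)\in\mathbb R^{4m}.$$
We have $\|\Delta\xi\|^2=\theta\|\Delta\xi^+\|^2+(1-\theta)\|\Delta\xi^-\|^2$, so $\xi$ is admissible. Choose $\theta$ with $\theta\tau/2=(1-\theta)c_0$. The first $m$ coordinates of $\xi$ then average to $cF$, where $c=\theta\tau/2$ depends only on $\nu$.

For the last iterate, let $F$ be $T$-Lipschitz. Take $\xi_t=ty$ for $t<T$ and $\xi_t=F(y)+(t-T)y$ for $t\ge T$. The jump increases no distance, so this family is admissible.

**Sharpness for the geometric scheme.** For $0<\mu<\lambda$, the map $y/\mu$ is $\mu$-cocoercive but not $1/\lambda$-Lipschitz, so it is not attainable. For the other constant let $m=2$, and take $\xi_t=ty$ for $t<r$ and $\xi_t=r\Omega y$ for $t\ge r$. This family is admissible. Its average is $ay+b\Omega y$, with $a=\lambda r^2/2+O(r^3)$ and $b=r+O(r^2)$. Its best cocoercivity constant, $a/(a^2+b^2)$, tends to $\lambda/2$ as $r\to0$. ∎

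### C.4. Proof of Corollary 1

The bound on a single flip follows from (4). Let $F(y)=\frac{\tau}{29}(4y+10\,\Omega y)$. Since $4^2+10^2=4\cdot29$, this map is $1/\tau$-cocoercive and hence attainable.

List the corners $y^1,\dots,y^4$ of the unit square counterclockwise. Their centered versions $c_i$ satisfy $c_{i+1}=\Omega c_i$ and $\|c_i\|^2=\frac12$. The sum in (1) is unchanged by adding a constant to $F$, so it equals
$$\frac\tau{29}\sum_{i=1}^4\langle4c_i+10\,\Omega c_i,\ \Omega c_i-c_i\rangle=\frac{12\tau}{29}>\frac{4\tau}{10}.$$
Choose a background for which the corresponding sum for $z$ also exceeds $4\tau/10$. For a penalized response $\hat z$ the sum is at most zero. Each side of the square has length one, so $\sum_i\|z(y^i)-\hat z(y^i)\|>4\tau/10$. Some term exceeds $\tau/10$. ∎

### C.5. Proof of Theorem 4

Work with scheduled flows in dimension $D=m+1$.

**One jump.** Suppose a jump from $v$ to $v'$ is allowed. Give that particle the extra velocity $(v'-v)/\delta$ by a pulse. The left inequality in (3) provides a wall normal to $v'-v$ that affects no other particle. Wait for a time $\delta$. The particle is now within $O(\delta)$ of $v'$, and the others have moved by $O(\delta)$. By the right inequality in (3), a second pulse can add the velocity $-e^{-2\sqrt\alpha\delta}(v'-v)/\delta$ to this particle alone. This cancels what damping has left of the first kick.

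The positions stay bounded, so the probe and weight decay forces contribute $O(\delta)$. Let the pulses become steep, and then let $\delta\to0$. In the limit the jump takes no time and leaves all velocities unchanged.

**Any rearrangement.** Condition (3) is open, so these operations can be composed. By Lemma 4, particles at distinct positions can be brought arbitrarily close to any distinct targets. This takes arbitrarily little time and changes the velocities arbitrarily little. During the rearrangement the particles stay in a bounded set that depends on the route but not on its duration.

**Holding the particles.** Let $\nu$ be supported in $[0,T]$. Since $\tau>0$, we have $\nu(\{0\})<1$. Number the elements of $Y$ by $j(y)$, and define the distinct targets
$$G(y)=\Big(\frac{F(y)}{1-\nu(\{0\})},\ j(y)\Big).$$
First let the particles move without pulses for a short time $h$. Their first $m$ coordinates become $h^2(y_i-\frac12)/2+O(h^3)$, so they are distinct. Then alternate two operations until time $T$: rearrange the particles to within $h$ of $G$, changing velocities by at most $h^2$, and let them move without pulses for a time $h$.

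Near the origin and near the targets, the forces other than damping are bounded. There are at most $T/h+1$ rearrangements. By induction, the speeds between rearrangements are bounded independently of $h$. So after time $h$, and outside the rearrangements, the particles stay distinct and within $O(h)$ of $G$.

The starting time $t$ and the route of each rearrangement are known before its duration $\delta$ is chosen. Since $\nu((t,t+\delta))\to0$, we can make its contribution to $\int\|u_s(y)-G(y)\|\,d\nu(s)$ at most $h^2$. Therefore
$$\int u_t(y)\,d\nu(t)=(1-\nu(\{0\}))\,G(y)+O\big(h+\nu((0,h])\big).$$
Let $h$ be small and apply Lemma 1. ∎

### C.6. Proof of Theorem 5

Write $L_y(w)=L(w)-\langle g,w\rangle$, where
$$L(w)=\sum_i\big(\phi(x_i^\top w)-\tfrac12x_i^\top w\big),\qquad g=\sum_i(y_i-\tfrac12)x_i.$$
The gradient of $L$ is bounded and vanishes at zero. Replacing any $x_i$ by $-x_i$ does not change $L$.

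**Sufficiency.** If the features are pairwise parallel or orthogonal, then $L$ is separable in some orthonormal basis. Since $\eta\le1/\beta$, each coordinate of $\tilde w$ is a continuous nondecreasing function of the same coordinate of $g$. Hence $\tilde w=\nabla\Phi(g)$ for a convex $\Phi$. It follows that $\tilde w$ minimizes $\Phi^*(w)-\langle g,w\rangle$, so $R=\Phi^*-L$ is a penalty.

The same conclusion holds for every design when $K\le2$. Indeed, $w_1=\eta g$ and $w_2=\nabla_g\big(\eta\|g\|^2-L(\eta g)\big)$ are gradients of convex functions.

**Necessity.** Work in the span of the features, where the possible values of $g$ contain an open ball. If $\tilde w$ is penalized, the argument for (1) shows that $g\mapsto\tilde w(g)$ is cyclically monotone on this ball. Its integral around any closed polygon is then nonpositive in both directions, hence zero. So its Jacobian is symmetric on the ball. The map is real analytic, so the Jacobian is symmetric for every $g$.

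Suppose $x_1$ is neither parallel nor orthogonal to some other feature. Put
$$e=x_1/\|x_1\|,\qquad\Pi=I-ee^\top,\qquad S=\{j:\ e^\top x_j\ne0,\ \Pi x_j\ne0\}\ne\emptyset.$$
Choose a generic $u\perp e$. Then $u^\top x_j\ne0$ whenever $\Pi x_j\ne0$, and $|u^\top x_i|=|u^\top x_j|$ only if $\Pi x_i=\pm\Pi x_j$. Change signs so that all $u^\top x_j\ge0$. Let $a=\min_{j\in S}u^\top x_j>0$, and let $S_0$ be the set of minimizers. All $j\in S_0$ have the same projection $\Pi x_j=v\ne0$.

Exponentials with distinct rates are linearly independent, so we can fix $s$ with
$$\zeta:=\sum_{j\in S_0}(e^\top x_j)\exp(-\eta s\,e^\top x_j)\ne0.$$
Take $g=\Lambda u+se$ with $\Lambda\to\infty$, and put $\theta=\exp(-\eta a\Lambda)$. Then $w_1=\eta g$ and $w_k=k\eta\Lambda u+O(1)$.

Split the Hessian $H_k=\nabla^2L(w_k)$ into the blocks
$$h_k=e^\top H_ke,\qquad b_k=\Pi H_ke=\sum_{j\in S}\phi''(x_j^\top w_k)(e^\top x_j)\,\Pi x_j,\qquad C_k=\Pi H_k\Pi.$$
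Since $x_1^\top w_k$ is bounded, $c\le h_k\le\beta$ for some $c>0$. Since $\phi''(t)\sim\exp(-t)$ as $t\to\infty$,
$$b_1=\theta\,(\zeta v+o(1)),\qquad b_k=O(\theta^2)\ \ (k\ge2),\qquad C_k=o(1)\ \ (k\ge1).$$

The Jacobians $G_k=\partial w_k/\partial g$ are bounded. They satisfy $G_0=0$, $G_1=\eta I$ and $G_{k+1}=(I-\eta H_k)G_k+\eta I$. Their off-diagonal blocks $l_k=\Pi G_ke$ and $r_k=\Pi G_k^\top e$ obey
$$l_{k+1}=(I-\eta C_k)l_k-\eta(e^\top G_ke)\,b_k,\qquad r_{k+1}=(1-\eta h_k)r_k-\eta\,\Pi G_k^\top b_k.$$
Both blocks vanish for $k\le1$, and $l_2=r_2=-\eta^2b_1$. For $k\ge3$ the estimates above give
$$l_k=-\eta^2b_1+o(\theta),\qquad r_k=-\eta^2b_1\prod_{i=2}^{k-1}(1-\eta h_i)+o(\theta).$$
Consequently
$$\sum_kp_k(r_k-l_k)=\eta^2b_1\sum_{k=3}^Kp_k\Big(1-\prod_{i=2}^{k-1}(1-\eta h_i)\Big)+o(\theta).$$
The scalar sum on the right is at least $p_K\eta c>0$. So the left side is nonzero for large $\Lambda$, which contradicts the symmetry of $\sum_kp_kG_k$. ∎
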